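# Brownian approximation of currents without mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $J$ be a current with finite variance of a stationary reversible Markov process, for instance a Stratonovich functional $\int_0^tU(X_s)\circ dX_s$, and let $\mathcal D(t)=\mathrm{Var}(J_t)/t$. Start the process at $x$ and rescale the path of $J$ on $[0,t]$. Let $\beta_t(x)$ be its normalized distance, in a Fourier metric on finite-dimensional distributions, from the nearest Brownian motion. The variance of that Brownian motion may depend on $x$ and $t$ and may vanish. With $\mu$ the stationary law, we prove
$$\int_{t_0}^{t_1}\!\!\int\beta_t(x)^2\,\mu(dx)\,\frac{dt}{t}\le C\Big(1+\log\frac{\mathcal D(t_0)}{\mathcal D(t_1)}\Big)$$
for a universal constant $C$. No spectral gap, ergodicity or higher moment is assumed, and the dimension does not enter. Thus, while its variance grows linearly up to a bounded factor, a current is approximately Brownian at all but a bounded expected number of time scales. The exponent $2$ and the logarithm are optimal. For driven diffusions with additive noise, entropy production rate $\Sigma$ and spectral gap $\lambda_{\rm gap}$, the analogous integral over all times, with explicit normalizations, is at most $C(1+\log(1+\Sigma/\lambda_{\rm gap}))$.

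## 1. Introduction

### 1.1. Motivation: The law of a current before the mixing time

Currents such as displacement, work and heat are usually measured on trajectories that are shorter than the mixing time, and the mixing time is usually unknown. Bebon, Godec and Rohde [1] therefore developed concentration inequalities for Stratonovich functionals that hold at every time; see also [2]. Under detailed balance they found a sub-Gaussian bound that does not involve the spectral gap [1, Corollary 4.3].

That bound controls the tails from above in terms of the bare noise. It does not describe the distribution, and in a system with barriers the bare noise can exceed the actual fluctuations by many orders of magnitude. The central limit theorem does describe the distribution, but it says nothing about a given finite time. This raises the question of whether the central limit theorem also has a form that is free of the gap.

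Such a form cannot be a rate of convergence, because a slow hidden coordinate can spoil the Gaussian shape at any prescribed time without changing the variance (Remark 2.1). We show that one can bound *how many* time scales are spoiled. The bound is the same for all reversible dynamics and involves only the variance curve of the observed current.

### 1.2. Preview of proof strategy and main results

**A different martingale at every scale.** At time scale $1/\lambda$, the resolvent construction of Kipnis and Varadhan [3] replaces the increments of $J$ by approximate martingale increments $g_\lambda$. A martingale is close to Brownian motion if its quadratic variation is nearly linear and its jumps are small. Without mixing, neither property is guaranteed at a given scale. Moreover, $g_\lambda$ changes with the scale. These changes are square summable over dyadic scales, but they affect $g_\lambda^2$ at first order, and first-order errors need not be summable.

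**An almost monotone functional.** Our main tool is
$$G(\lambda)=\min_F\Big\{\lambda^{-1}\,\mathbb E\big[F(X_0)^2H(\sqrt\lambda\, g_\lambda)\big]+\|1-F\|^2+\lambda^{-1}\mathcal E(F)\Big\},$$
where $\mathcal E$ is the Dirichlet form and $H$ is quadratic near zero and linear at infinity. This quantity is bounded. Halving $\lambda$ produces two gains, one measuring the irregularity of the quadratic variation and one measuring the jumps.

The first-order error is integrated by parts, using reversibility. A Hardy inequality supplied by the minimizer then lets the gains absorb it. Hence both obstructions to Brownian behavior are summable over all scales.

**Summary of main results.**

- For every square-integrable current of a reversible process (Definition 2.1), we prove the inequality in the abstract (Theorem 4.1).
- For reversible Ornstein–Uhlenbeck processes with linear observables, the reverse inequality holds up to constants. The resulting bound of order $\varepsilon^{-2}$ on the number of scales with error above $\varepsilon$ is attained (Proposition 4.2).
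- For driven diffusions with additive noise, in units of the bare noise, dissipation adds at most $C\log(1+\Sigma T)$ up to time $T$. If there is a gap, the times beyond $1/\lambda_{\rm gap}$ add a constant, in units of the variance bound of [1] (Theorem 5.1). The logarithm is needed (Remark 5.1).
- Under detailed balance, the stationary law of a current is close to that of a Brownian motion with random diffusivity, outside a set of scales that obeys the same kind of bound. This justifies slightly widened batch-means error bars at those scales (Corollaries 6.1 and 6.2).

**Relation to previous work.** The invariance principle for reversible processes is due to Kipnis and Varadhan [3] and, for currents, to De Masi, Ferrari, Goldstein and Wick [4]. Versions for almost every starting point include [5, 6], and [7] contains recent results on central limit theorems for reversible chains. These are limit theorems for a fixed process. Known rates, such as those of [8], use quantitative information on the dynamics. We are not aware of an earlier estimate of this kind that is uniform over all reversible processes.

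For independent summands with finite variance, summability of the normal approximation error against $1/n$, with an adjusted variance, is classical [9]. Bounds on the number of exceptional scales are known for ergodic averages [10] and for affine approximation of functions and curves [11], from which we borrow the letter $\beta$.

Several ingredients of the proof have known sources. The functional $G$ resembles that of Ambrosio and Tortorelli [12], and the integration by parts is of div–curl type [13]. We also use the ground-state Hardy inequality [14], forward–backward martingales [15] and the characteristic-function proof of the martingale central limit theorem [16].

**Organization of the manuscript.** Section 2 introduces currents and the distance $\beta_t$. Section 3 proves the almost monotonicity. Section 4 derives the main theorem and its optimality. Section 5 treats driven diffusions, and Section 6 contains the applications.

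## 2. Setup: dynamics, currents and distance from Brownian motion

Throughout, $C$ and $c$ denote positive universal constants that may change from line to line. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle_\mu$ for the norm and inner product of $L^2(\mu)$.

### 2.1. Markov dynamics and currents

Let $X$ be a time-homogeneous Markov process on a standard Borel space, with semigroup $P_t$ and invariant probability measure $\mu$. Let $J$ be a real, right-continuous additive functional with $J_0=0$. Thus, given the past up to time $s$, the process $(X_{s+t},J_{s+t}-J_s)_{t\ge0}$ has the law of $(X,J)$ under $\mathbb P^{X_s}$.

**Definition 2.1 (Equilibrium current).** We call $J$ an *equilibrium current* if $t\mapsto\mathbb E^\mu[J_t^2]$ is finite, continuous and not identically zero, and if under $\mathbb P^\mu$
$$(X_0,X_t,J_t)\overset{d}{=}(X_t,X_0,-J_t)\qquad\text{for all }t>0.$$
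We set $\mathcal D(t)=\mathbb E^\mu[J_t^2]/t$.

This covers square-integrable currents of reversible jump processes, of tagged particles and of infinite-dimensional diffusions.

### 2.2. Diffusions and Stratonovich functionals

By the *diffusion setting* we mean the following version of the setting of [1]. On $\mathbb R^d$ or a flat torus, let
$$dX_t=b(X_t)\,dt+\sqrt{2D}\,d\zeta_t ,$$
where $\zeta$ is a Wiener process, $b$ is Lipschitz, and $D$ is constant and positive definite. We assume that $\mu$ has a smooth positive density $p_s$, and that $b$ and $v_s=b-D\nabla\log p_s$ lie in $L^2(\mu)$. For a nonzero vector field $U\in C_b^1$ put
$$J_t=\int_0^tU(X_r)\circ dX_r,\qquad Q=U\cdot DU,\qquad W=v_s\cdot U,\qquad \Sigma=\mathbb E^\mu[v_s\cdot D^{-1}v_s].$$

The time reversal of the stationary process has drift $b-2v_s$ [17]. Write the Itô decomposition of $J$ for the process and for its reversal on $[0,h]$, and subtract. As in [15], this gives
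$$J_r=\tfrac12M_r-\tfrac12(\widehat M_h-\widehat M_{h-r})+\int_0^rW(X_u)\,du,\qquad 0\le r\le h. \tag{2.1}$$
Here $M$ and $\widehat M$ are martingales for the forward and reversed filtrations, each with second moment $2r\,\mathbb E^\mu[Q]$ at time $r$. Under detailed balance $v_s=0$, so $J$ is an equilibrium current and $\mathcal D\le2\mathbb E^\mu[Q]$.

### 2.3. Distance from Brownian motion

Let $Y$ and $Y'$ be real processes indexed by $[0,1]$. For a finite family $k=(k_r,s_r)_r$ in $\mathbb R\times[0,1]$, write $\langle k,Y\rangle=\sum_rk_rY_{s_r}$ and $|k|=\sum_r|k_r|$. The *Fourier distance* in the length unit $L>0$ is
$$\rho_L(Y,Y')=\sup_k\frac{|\mathbb Ee^{i\langle k,Y\rangle}-\mathbb Ee^{i\langle k,Y'\rangle}|}{(1+L|k|)^3},\qquad \rho=\rho_1 .$$
The number of time points is unrestricted. Convergence in $\rho$ implies convergence of all finite-dimensional distributions.

**Definition 2.2 (Deviation from Brownian motion).** Let $B$ be standard Brownian motion. For $\varsigma>0$ put
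$$\beta^\varsigma(Y)=\inf_{\sigma\ge0}\rho_{\sqrt{\varsigma^2+\sigma^2}}\,(Y,\sigma B).$$
Let $Y^t_s=J_{st}/\sqrt t$, and let $\beta_t^\varsigma(x)$ be $\beta^\varsigma(Y^t)$ computed under $\mathbb P^x$. We write $\beta_t$ for the choice $\varsigma^2=\mathcal D(t)$.

So $\beta_t$ measures the error relative to the larger of the stationary standard deviation and the fitted one. Note that $\beta^\varsigma(Y)=\beta^1(Y/\varsigma)$ is nonincreasing in $\varsigma$. The supremum and infimum can be restricted to rational parameters, so $\beta_t(x)$ is jointly measurable.

**Lemma 2.1 (Properties of the distance).**

(a) We have $\rho_L(Y,Y')=\rho(Y/L,Y'/L)\le2$. For $L\le L'$ we have $\rho_{L'}\le\rho_L\le(L'/L)^3\rho_{L'}$.

(b) We have $|\beta^1(Y)-\beta^1(Y')|\le\rho(Y,Y')$. For any coupling, $\rho(Y,Y')\le\sup_s\mathbb E|Y_s-Y_s'|$.

(c) We have $\sup_y|\mathbb P(Y_1\le y)-\mathbb P(B_1\le y)|\le C\rho(Y,B)^{1/4}$.

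(d) If $Y^n_s\to Y_s$ almost surely for each $s$, then $\beta^1(Y)\le42\liminf_n\beta^1(Y^n)$.

*Proof.* Parts (a) and (b) follow directly from the definitions.

For (c), let $0<\varepsilon\le1$ and let $I\subset[-1/\varepsilon,1/\varepsilon]$ be an interval. Shrink $I$ by $\varepsilon$ at both ends and mollify its indicator at scale $\varepsilon$. This gives $0\le f\le\mathbf 1_I$ with $\int|\hat f(k)|(1+|k|)^3dk\le C\varepsilon^{-3}$. Hence
$$\mathbb P(Y_1\in I)\ge\mathbb P(B_1\in I)-C\varepsilon-C\varepsilon^{-3}\rho(Y,B).$$
Apply this on both sides of $y$ and optimize over $\varepsilon$.

For (d), pass to a subsequence that realizes the lower limit, and choose asymptotically optimal $\sigma_n$. If a further subsequence of $\sigma_n$ converges, take the limit for each fixed $k$. Otherwise $\sigma_n\to\infty$. Testing with $k=(1+\sigma_n^2)^{-1/2}$ at $s=1$ then shows that the lower limit is at least $(1-e^{-1/2})/8>1/21$, while $\beta^1(Y)\le2$. ∎

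The last argument also shows that a very large $\sigma$ cannot make the distance artificially small. In particular, $\beta^\varsigma(Y)=0$ only if $Y$ has the finite-dimensional laws of some $\sigma B$.

**Remark 2.1 (There is no uniform rate).** On the two-dimensional torus take $b=0$, $D=\mathrm{diag}(1,\kappa)$ and $U=(\cos x_2,0)$. Then $\mathcal D\equiv1$ for every $\kappa>0$. Under $\mathbb P^x$, the variable $J_t$ is a nontrivial variance mixture of Gaussians, so $\beta_t(x)>0$. By Brownian scaling, $\beta_t(x)$ depends on $t$ and $\kappa$ only through $\kappa t$. Therefore no bound on $\|\beta_t\|$ in terms of $t$ and $\mathcal D$ can tend to zero as $t\to\infty$.

## 3. Correctors, a Hardy inequality, and an almost monotone functional

We first work in discrete time. Given the past, the pair $(X_n,\xi_n)$ is drawn from a fixed kernel depending on $X_{n-1}$, and $S_n=\xi_1+\dots+\xi_n$. Write $\xi=\xi_1$, and let $\mathbb E$ denote the stationary expectation. We assume
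$$(X_0,X_1,\xi)\overset d=(X_1,X_0,-\xi),\qquad\mathbb E\xi^2<\infty. \tag{3.1}$$
The transition operator $P$ is then self-adjoint. For a function $f$ of the state, put
$$f_-=f(X_0),\quad f_+=f(X_1),\quad\nabla f=f_+-f_-,\quad\Delta=I-P,$$
and let $\mathcal E(f)=\langle\Delta f,f\rangle_\mu=\tfrac12\mathbb E(\nabla f)^2$.

A function $g$ of $(X_0,X_1,\xi)$ is *odd* if it changes sign under the reversal in (3.1). Odd square-integrable functions satisfy
$$\mathbb E[g\,\nabla f]=-2\,\mathbb E[g\,f_-]. \tag{3.2}$$
Identities between functions hold $\mu$-almost everywhere. For almost every starting point the chain avoids any given null set, so we may use them along paths.

### 3.1. Correctors at dyadic scales

Fix $\lambda_0\in(0,1]$ and let $\lambda_j=2^{-j}\lambda_0$. With $V(x)=\mathbb E^x\xi$, define
$$\phi_j=(\lambda_j+\Delta)^{-1}V,\qquad g_j=\xi+\nabla\phi_j,\qquad\psi_j=\phi_{j+1}-\phi_j,\qquad\eta_j=\lambda_j\|\phi_j\|^2 .$$
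Each $g_j$ is odd, and $\mathbb E^xg_j=\lambda_j\phi_j(x)$.

**Lemma 3.1 (Spectral estimates).** There is a measure $\pi$ on $[0,2]$ with total mass $\mathbb E\xi^2$ such that
$$\mathbb ES_n^2=\int\frac{1-(1-u)^n}{u}\,\pi(du), \tag{3.3}$$
where the integrand equals $n$ at $u=0$. With $K=\int\frac{\lambda_0}{\lambda_0+u}\,\pi(du)$,
$$\mathbb Eg_j^2\le K,\qquad\sum_{j\ge0}\eta_j\le K,\qquad\lambda_{j+1}\|\psi_j\|^2+\mathcal E(\psi_j)\le\eta_j/2. \tag{3.4}$$
Always $K\le\mathbb E\xi^2$. If $P$ is positive semidefinite, then $\pi$ is supported in $[0,1]$, and $K\le\mathbb ES_m^2/m$ when $\lambda_0=1/m$ for an integer $m$.

*Proof.* Let $e$ be the spectral measure of $V$ for $\Delta$. By (3.2), for every $\lambda>0$,
$$0\le\mathbb E\big(\xi+\nabla(\lambda+\Delta)^{-1}V\big)^2=\mathbb E\xi^2-\int\frac{2u+4\lambda}{(\lambda+u)^2}\,e(du).$$
Letting $\lambda\to0$ gives $e(\{0\})=0$ and $\int2u^{-1}e(du)\le\mathbb E\xi^2$. Set $\pi(du)=2u^{-1}e(du)$ on $(0,2]$, and put the remaining mass at $0$.

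By (3.1), $\mathbb E[\xi_1\mid X_1]=-V(X_1)$. Hence $\mathbb E[\xi_1\xi_{r+2}]=-\langle V,P^rV\rangle_\mu$ for $r\ge0$. Summing these covariances gives (3.3).

The display above also gives $\mathbb Eg_j^2=\int\lambda_j^2(\lambda_j+u)^{-2}\pi(du)\le K$. Next,
$$\eta_j=\int\frac{\lambda_ju}{2(\lambda_j+u)^2}\,\pi(du)\le\int\Big(\frac{\lambda_j}{\lambda_j+u}-\frac{\lambda_{j+1}}{\lambda_{j+1}+u}\Big)\pi(du),$$
and the right side telescopes. The resolvent identity gives $\psi_j=\lambda_{j+1}(\lambda_{j+1}+\Delta)^{-1}\phi_j$. Therefore $\langle(\lambda_{j+1}+\Delta)\psi_j,\psi_j\rangle_\mu\le\lambda_{j+1}\|\phi_j\|^2=\eta_j/2$.

The last claim follows from (3.3) and the inequality $(1-u)^m\le(1+mu)^{-1}$ on $[0,1]$. ∎

For an equilibrium current sampled at step $h$, the operator $P_h=P_{h/2}^2$ is positive semidefinite. So (3.3) and continuity show that $\mathcal D(t)$ is nonincreasing and $t\mathcal D(t)$ is nondecreasing. In particular, $\mathcal D$ is strictly positive.

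### 3.2. The variational problem

Define
$$H(z)=2\big(\sqrt{1+z^2}-1\big),\qquad\widetilde H(z)=\tfrac12H(\sqrt2z),\qquad\ell=H-\widetilde H,\qquad\gamma(z)=\frac{|z|^3}{(1+|z|)^2}.$$
Rationalizing gives $H=2z^2/(1+\sqrt{1+z^2})$ and $\widetilde H=2z^2/(1+\sqrt{1+2z^2})$. Hence $H(z)\le z^2$ and $H(z)\le H(2z)\le4H(z)$. Up to universal factors, $H$ equals $z^2/(1+|z|)$ and $\ell$ equals $z^4/(1+|z|)^3$. Since $\widetilde H'(z)=2z/\sqrt{1+2z^2}$, we obtain
$$0\le\widetilde H''\le2,\qquad(\widetilde H')^2\le C\min(1,H),\qquad|2z-\widetilde H'(z)|\le C\gamma(z),\qquad\gamma\le C\sqrt{H\ell}. \tag{3.5}$$

Put $a_j(x)=\mathbb E^xH(\sqrt{\lambda_j}\,g_j)$. For bounded $F$ let
$$\mathcal G_j(F)=\lambda_j^{-1}\int a_jF^2\,d\mu+\|1-F\|^2+\lambda_j^{-1}\mathcal E(F),\qquad G_j=\inf_F\mathcal G_j(F).$$

**Lemma 3.2 (Minimizer and Hardy inequality).** We have $0\le G_j\le K$. The infimum is attained at a function $F_j$ with values in $[0,1]$ that solves
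$$(a_j+\lambda_j+\Delta)F_j=\lambda_j. \tag{3.6}$$
This solution decreases if $a_j$ is increased. For every $\psi\in L^2(\mu)$,
$$\int a_jF_j\,\psi^2\,d\mu\le2\big(\lambda_j\|\psi\|^2+\mathcal E(\psi)\big). \tag{3.7}$$

*Proof.* We drop the index $j$. The map $F\mapsto(\lambda+PF)/(1+\lambda+a)$ is a contraction, in the supremum norm, on functions with values in $[0,1]$. It is increasing in $F$ and decreasing in $a$. Its fixed point solves (3.6), which is the Euler equation of the convex quadratic functional $\mathcal G$. So the fixed point is a minimizer. Also $G\le\mathcal G(1)\le\mathbb Eg^2\le K$.

For (3.7), let $u=2-F$, which takes values in $[1,2]$. By (3.6), $(\lambda+\Delta)u=aF+\lambda$. The inequality $\nabla u\,\nabla(\psi^2/u)\le(\nabla\psi)^2$ holds pointwise, so $\langle\Delta u,\psi^2/u\rangle_\mu\le\mathcal E(\psi)$. Thus $\int aF\psi^2u^{-1}d\mu\le\lambda\|\psi\|^2+\mathcal E(\psi)$. ∎

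### 3.3. Almost monotonicity

The two quantities to be controlled are
$$\Lambda_j=\lambda_j^{-1}\,\mathbb E\big[F_j(X_0)^2\,\ell(\sqrt{\lambda_j}\,g_j)\big],\qquad\Xi_j=\lambda_j^{-1}\mathcal E(F_j).$$
The first is a Lindeberg term. The second measures how much $F_j(X)$ moves in time $1/\lambda_j$.

**Proposition 3.1 (Almost monotonicity).** For all $j\ge0$,
$$G_{j+1}-G_j\ge\tfrac14(\Lambda_{j+1}+\Xi_{j+1})-C(\eta_j+\eta_{j+1}).$$
Consequently $\sum_{j\ge0}(\Lambda_j+\Xi_j)\le CK$.

*Proof.* Write $\lambda,F,\Lambda,\Xi$ for the objects with index $j+1$. Let $\psi=\psi_j$ and $z=\sqrt\lambda\,g_{j+1}$. Since $\lambda_j=2\lambda$ and $g_j=g_{j+1}-\nabla\psi$, using $F$ as a competitor at scale $j$ gives
$$G_j\le\lambda^{-1}\mathbb E\big[F_-^2\,\widetilde H(z-\sqrt\lambda\,\nabla\psi)\big]+\|1-F\|^2+\tfrac12\Xi .$$
By Taylor's formula and (3.5),
$$\widetilde H(z-\sqrt\lambda\,\nabla\psi)\le H(z)-\ell(z)-\sqrt\lambda\,\widetilde H'(z)\nabla\psi+\lambda(\nabla\psi)^2 .$$
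By (3.4), $\mathbb E(\nabla\psi)^2\le\eta_j$. Therefore
$$G_j\le G_{j+1}-\Lambda-\tfrac12\Xi+\eta_j+\lambda^{-1/2}\big|\mathbb E[\widetilde H'(z)F_-^2\nabla\psi]\big|. \tag{3.8}$$

The last term is the first-order error. To estimate it we use the identity
$$F_-^2\nabla\psi=\nabla(F^2\psi)-\big(F_-\psi_-+F_+\psi_++F_-\nabla\psi\big)\nabla F. \tag{3.9}$$
Since $H$ is even and $F^2\le F$, reversal symmetry together with (3.7) and (3.4) gives
$$\mathbb E[H(z)F_+^2\psi_+^2]=\mathbb E[H(z)F_-^2\psi_-^2]\le\eta_j. \tag{3.10}$$

*First term of (3.9).* The variable $\widetilde H'(z)$ is odd, and $\mathbb E^xz=\lambda^{3/2}\phi_{j+1}(x)$. By (3.2),
$$\mathbb E[\widetilde H'(z)\nabla(F^2\psi)]=-4\lambda^{3/2}\langle\phi_{j+1},F^2\psi\rangle_\mu+2\,\mathbb E\big[(2z-\widetilde H'(z))F_-^2\psi_-\big].$$
We bound the inner product by (3.4). For the expectation we use $|2z-\widetilde H'|\le C\sqrt{H\ell}$, the Cauchy–Schwarz inequality and (3.10). This gives
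$$\lambda^{-1/2}\big|\mathbb E[\widetilde H'(z)\nabla(F^2\psi)]\big|\le4\sqrt{\eta_j\eta_{j+1}}+C\sqrt{\eta_j\Lambda}.$$

*Second term of (3.9).* By $(\widetilde H')^2\le C\min(1,H)$, (3.10) and (3.4),
$$\mathbb E\big[\widetilde H'(z)^2(F_-\psi_-+F_+\psi_++F_-\nabla\psi)^2\big]\le C\eta_j .$$
Since $\mathbb E(\nabla F)^2=2\lambda\Xi$, this term contributes at most $C\sqrt{\eta_j\Xi}$ to (3.8).

Inserting both estimates into (3.8) and using Young's inequality proves the first claim. Summing it over $j$, with $0\le G_j\le K$ and (3.4), bounds the terms with $j\ge1$. Finally, $\Lambda_0+\Xi_0\le G_0\le K$ because $\ell\le H$. ∎

## 4. General Brownian approximation

### 4.1. An estimate for adapted sums

The following lemma does not require a Markov structure. We write $\mathbb E_{i-1}$ for conditional expectation given the past at time $i-1$.

**Lemma 4.1 (Characteristic functions).** Let $T>0$ and let $n\ge T$ be an integer. Let $z_1,\dots,z_n$ be integrable and adapted, and put
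$$Z_s=\sum_{i\le\lceil sT\rceil}z_i,\qquad A_m=\sum_{i\le m}\mathbb E_{i-1}H(z_i),\qquad R_m=\sum_{i\le m}\big(|\mathbb E_{i-1}z_i|+\mathbb E_{i-1}\gamma(z_i)\big).$$
Then for every constant $w\ge0$,
$$\rho(Z,\sqrt w\,B)\le C\,\mathbb E\min\Big\{1,\;R_n+\sup_{0\le s\le1}|A_{\lceil sT\rceil}-ws|\Big\}.$$

*Proof.* Fix $k$ and put $\kappa=1+|k|$. We have $\langle k,Z\rangle=\sum_mh_mz_m$, where $h_m=\sum_rk_r\mathbf 1\{m\le\lceil s_rT\rceil\}$ and $|h_m|\le|k|$. Let $\alpha_m=A_m-A_{m-1}$, $\Gamma_m=\sum_{l\le m}h_l^2\alpha_l$ and $v=w\,\mathbb E\langle k,B\rangle^2$. Then
$$|\Gamma_n-v|=\Big|\sum_{r,r'}k_rk_{r'}\big(A_{\lceil(s_r\wedge s_{r'})T\rceil}-w\,(s_r\wedge s_{r'})\big)\Big|\le|k|^2\sup_s|A_{\lceil sT\rceil}-ws|. \tag{4.1}$$

For $|h|\le|k|$, treating $|z|\le1$ and $|z|>1$ separately gives
$$\big|e^{ihz}-1-ihz+\tfrac12h^2H(z)\big|\le C\kappa^3\gamma(z).$$
We also have $|e^{-h^2\alpha/2}-1+h^2\alpha/2|\le\kappa^3\min(\alpha^{3/2},\alpha)$ for $\alpha\ge0$. Let $\bar\gamma=\mathbb E_{m-1}\gamma(z_m)$. The same splitting and Jensen's inequality give $\alpha_m\le(4\bar\gamma)^{2/3}+8\bar\gamma$, so $\min(\alpha_m^{3/2},\alpha_m)\le C\bar\gamma$. Hence
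$$\big|\mathbb E_{m-1}e^{ih_mz_m}-e^{-h_m^2\alpha_m/2}\big|\le C\kappa^3(R_m-R_{m-1}). \tag{4.2}$$

Let $\tau$ be the largest $m\in\{0,\dots,n\}$ with $\Gamma_m\le v+1$ and $R_m\le1$. Both sequences are predictable and nondecreasing, so the event $\{\tau\ge m\}$ is known at time $m-1$. Put
$$\Pi_m=\exp\Big(i\sum_{l\le m}h_lz_l+\tfrac12(\Gamma_m-v)\Big).$$
On $\{\tau\ge m\}$, (4.2) gives $|\mathbb E_{m-1}\Pi_m-\Pi_{m-1}|\le C\kappa^3(R_m-R_{m-1})$. Summing over $m$,
$$|\mathbb E\Pi_\tau-e^{-v/2}|\le C\kappa^3\,\mathbb E\min(1,R_n).$$
If $\tau<n$, then $R_n+|\Gamma_n-v|>1$. Whether or not $\tau=n$, we therefore have
$$|\Pi_\tau-e^{i\langle k,Z\rangle}|\le C\min(1,R_n+|\Gamma_n-v|).$$
Together with (4.1), this proves the lemma. ∎

### 4.2. Approximation at one scale

We return to the setting of Section 3. For $T\ge1$ let $\widehat Y^T_s=S_{\lceil sT\rceil}/\sqrt T$.

**Lemma 4.2 (The minimizer determines the variance).** There are measurable functions $\delta_j\ge0$ with $\sum_j\|\delta_j\|^2\le CK$ and the following property. For almost every $x$ with $F_j(x)\ge1/2$, and all $T\in[1/\lambda_j,2/\lambda_j]$, we have under $\mathbb P^x$
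$$\rho(\widehat Y^T,\sqrt w\,B)\le C\delta_j(x),\qquad w=\frac{1-F_j(x)}{F_j(x)} .$$

*Proof.* We drop the index $j$ and let $n=\lceil2/\lambda\rceil\le3/\lambda$. Define
$$O=\max_{m\le n}|F(X_m)-F(X_0)|,\qquad N=\max_{m\le n}\Big|\sum_{i<m}\Delta F(X_i)\Big|,$$
$$\Phi=\lambda^{3/2}\sum_{i<n}|\phi(X_i)|,\qquad\Theta=\sum_{i<n}F(X_i)^2\,\mathbb E^{X_i}\ell(\sqrt\lambda\,g),$$
and
$$\delta(x)=\mathbb E^x\big[O+N+\Phi+\sqrt\Theta\big]+\sqrt\lambda\,\sup_{m\ge0}P^m|\phi|(x)+\lambda\,(1-F(x)).$$

*Step 1: summability.* Stationarity gives $\mathbb E\Phi^2\le9\eta$ and $\mathbb E\Theta\le3\Lambda$. To bound $O$ and $N$, consider
$$d_i=F(X_i)-F(X_{i-1})+\Delta F(X_{i-1}),\qquad\hat d_i=F(X_{i-1})-F(X_i)+\Delta F(X_i).$$
These are forward and backward martingale differences, with second moments at most $2\mathcal E(F)$. They satisfy
$$2\big(F(X_m)-F(X_0)\big)=\sum_{i\le m}(d_i-\hat d_i)+\Delta F(X_m)-\Delta F(X_0).$$
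Apply Doob's inequality in both directions. For the boundary terms use $\mathbb E\max_{m\le n}\Delta F(X_m)^2\le(n+1)\|\Delta F\|^2\le2(n+1)\mathcal E(F)$. This gives $\mathbb EO^2\le Cn\mathcal E(F)\le C\Xi$. Since $N\le O+\max_m|\sum_{i\le m}d_i|$, also $\mathbb EN^2\le C\Xi$.

The maximal inequality of Stein and Rota [18] states that $\|\sup_mP^m|f|\,\|\le C\|f\|$ for every self-adjoint Markov operator $P$. Finally, $\|1-F\|^2\le G\le K$. Altogether,
$$\|\delta_j\|^2\le C(\eta_j+\Lambda_j+\Xi_j+\lambda_j^2K).$$
By (3.4) and Proposition 3.1, the sum over $j$ is at most $CK$.

*Step 2: approximation.* Let $f=F(x)\ge1/2$. We apply Lemma 4.1 under $\mathbb P^x$ to $z_i=\sqrt\lambda\,g(X_{i-1},X_i,\xi_i)$, for which $A_m=\sum_{i<m}a(X_i)$.

Consider the event $\{O\le1/4,\ N\le1\}$. On it $F(X_i)\ge1/4$ for all $i\le n$. Summing (3.6) along the path gives $A_n/4\le\lambda n+N\le4$. The same equation gives
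$$fA_m-\lambda m(1-f)=\sum_{i<m}\big(a(X_i)+\lambda\big)\big(f-F(X_i)\big)-\sum_{i<m}\Delta F(X_i).$$
Hence $|A_m-w\lambda m|\le C(O+N)$ for all $m\le n$. Moreover, $\gamma\le C\sqrt{H\ell}$ and the Cauchy–Schwarz inequality give
$$R_n\le\Phi+C\sqrt{A_n\Theta}\le\Phi+C\sqrt\Theta.$$

Off this event we have $1\le4O+N$. Replacing $\lceil sT\rceil$ by $sT$ costs at most $w\lambda\le2\lambda(1-f)$. Lemma 4.1, with the constant $w\lambda T$, therefore gives $\rho(Z,\sqrt{w\lambda T}\,B)\le C\delta(x)$.

Now $\sqrt\lambda\,S_m=\sum_{i\le m}z_i-\sqrt\lambda\,(\phi(X_m)-\phi(X_0))$. By Lemma 2.1(b), the same bound holds with $\sqrt{\lambda T}\,\widehat Y^T$ in place of $Z$. Dividing both processes by $\sqrt{\lambda T}\ge1$ does not increase $\rho$. ∎

### 4.3. The square-function inequality

Where $F_j(x)$ is small, the local variance is large and Lemma 4.2 does not apply. We reach these points by rescaling the current.

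**Proposition 4.1 (Discrete time).** Assume (3.1). There are measurable functions $\epsilon_j$ with $\sum_j\|\epsilon_j\|^2\le CK$ such that, for almost every $x$, we have under $\mathbb P^x$
$$\beta^1(\widehat Y^T)\le\epsilon_j(x)\qquad\text{for all }j\ge0\text{ and }T\in[1/\lambda_j,2/\lambda_j].$$

*Proof.* For $\theta\in\{1,\frac12,\frac14,\dots\}$, apply the preceding results to $\theta\xi$, and mark the resulting objects with a superscript $\theta$. This replaces $g_j$ by $\theta g_j$ and $K$ by $\theta^2K$. Thus $\sum_{j,\theta}\|\delta_j^\theta\|^2\le CK$.

Fix $j$ and drop it from the notation. Since $\sum_\theta\|1-F^\theta\|^2<\infty$, we have $F^\theta\to1$ almost everywhere as $\theta\to0$. Next, $a^\theta\le a^{2\theta}\le4a^\theta$, so $F^{2\theta}\le F^\theta$. By (3.6),
$$(\lambda+\Delta)(1-F^{2\theta})=a^{2\theta}F^{2\theta}\le4a^\theta F^\theta=4(\lambda+\Delta)(1-F^\theta).$$
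The resolvent preserves positivity, so $1-F^{2\theta}\le4(1-F^\theta)$.

Given $x$, take the largest $\theta$ with $F^\theta(x)\ge1/2$. Let $w=1/F^\theta(x)-1$ and $\sigma=\sqrt w/\theta$. Lemma 4.2 says that
$$\rho_{1/\theta}(\widehat Y^T,\sigma B)\le C\delta^\theta(x).$$
Either $\theta=1$, or $F^{2\theta}(x)<1/2$. In the second case $1-F^\theta(x)\ge1/8$, so $w\ge1/7$. In both cases $1/\theta\le\sqrt7\sqrt{1+\sigma^2}$. Lemma 2.1(a) now gives $\beta^1(\widehat Y^T)\le C\delta^\theta(x)$. We may therefore take $\epsilon_j^2=C\sum_\theta(\delta_j^\theta)^2$. ∎

**Theorem 4.1 (Brownian approximation without mixing).** There is a universal constant $C$ such that the following holds for every equilibrium current.

(i) For all $t_0,\varsigma>0$ there are measurable functions $\epsilon_j$ such that, for $\mu$-almost every $x$ and all $j\ge0$,
$$\sup_{2^jt_0\le t\le2^{j+1}t_0}\beta_t^\varsigma(x)\le\epsilon_j(x),\qquad\text{and}\qquad\sum_{j\ge0}\|\epsilon_j\|^2\le C\,\frac{\mathcal D(t_0)}{\varsigma^2}.$$

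(ii) For all $0<t_0<t_1<\infty$,
$$\int_{t_0}^{t_1}\|\beta_t\|^2\,\frac{dt}t\le C\Big(1+\log\frac{\mathcal D(t_0)}{\mathcal D(t_1)}\Big). \tag{4.3}$$

*Proof.* (i) After dividing $J$ by $\varsigma$, we may assume $\varsigma=1$. For an integer $m\ge1$, sample at step $h=t_0/m$, with $\xi_i=(J_{ih}-J_{(i-1)h})/\sqrt h$ and $\lambda_0=1/m$. Then (3.1) holds, and Lemma 3.1 gives $K\le\mathcal D(t_0)$. Let $\epsilon_j^{(m)}$ be the functions from Proposition 4.1.

For $t\in[2^jt_0,2^{j+1}t_0]$ and $T=t/h$, right-continuity gives
$$\widehat Y_s^T=J_{h\lceil st/h\rceil}/\sqrt t\longrightarrow Y_s^t\qquad(m\to\infty).$$
By Lemma 2.1(d), we may take $\epsilon_j=42\liminf_m\epsilon_j^{(m)}$. Fatou's lemma bounds the sum.

(ii) The function $\mathcal D$ is continuous, positive and nonincreasing. Split $[t_0,t_1]$ into at most $1+\log_2(\mathcal D(t_0)/\mathcal D(t_1))$ intervals $[s,s']$ with $\mathcal D(s')\ge\mathcal D(s)/2$. On such an interval $\beta_t\le\beta_t^\varsigma$ for $\varsigma^2=\mathcal D(s)/2$. By (i), started at $s$, the interval contributes at most $C$. ∎

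Markov's inequality turns (4.3) into a count of exceptional scales:
$$\int\mu(dx)\int_{t_0}^{t_1}\mathbf 1\{\beta_t(x)>\varepsilon\}\,\frac{dt}t\le\frac C{\varepsilon^2}\Big(1+\log\frac{\mathcal D(t_0)}{\mathcal D(t_1)}\Big). \tag{4.4}$$
For a reversible diffusion with $\mathcal D(\infty)>0$, we may take $t_0=0$ and $t_1=\infty$. The ratio is then at most $2\mathbb E^\mu[Q]/\mathcal D(\infty)$, which is the ratio of the bare to the effective diffusivity.

### 4.4. Optimality

**Proposition 4.2 (Reverse inequality).** Let $dX^i=-u_iX^i\,dt+\sqrt2\,d\zeta^i$ for $i=1,\dots,d$, with $u_i>0$, and let $U\ne0$ be constant. Then for all $0<t_0<t_1$,
$$\int_{t_0}^{t_1}\|\beta_t\|^2\,\frac{dt}t\ge c\log\frac{\mathcal D(t_0)}{2\mathcal D(t_1)} .$$
Moreover, for every sufficiently small $\varepsilon$, there are such a process and a window with $\mathcal D(t_0)/\mathcal D(t_1)\le4$ for which the left side of (4.4) is at least $c\,\varepsilon^{-2}$.

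*Proof.* Fix $t$ and normalize so that $\mathcal D(t)=1$. Under $\mathbb P^x$, the variable $Y_1^t$ is Gaussian with variance at most $1$ and mean $m(x)$. Under $\mu$, the function $m$ is a centered Gaussian. The identity $\mathbb E[\xi_1\xi_2]=-\|V\|^2$, applied at step $t$, shows that its variance is
$$r(t)=1-\mathcal D(2t)/\mathcal D(t)\in[0,1/2].$$

We test at $s=1$. If $\sigma^2\le3$, take $k=\frac12\min(1,1/|m|)$. The imaginary parts of the two characteristic functions then differ by at least $e^{-1/8}\sin(\frac12\min(|m|,1))$. If $\sigma^2>3$, take $k=(1+\sigma^2)^{-1/2}$. Their moduli then differ by at least $e^{-1/8}-e^{-3/8}$. In both cases the denominator in $\rho$ is at most $8$. Hence
$$\beta_t(x)\ge c\min(|m(x)|,1), \tag{4.5}$$
and so $\|\beta_t\|^2\ge c\,r(t)\ge c\log(\mathcal D(t)/\mathcal D(2t))$. The first claim follows from
$$\int_{t_0}^{t_1}\log\frac{\mathcal D(t)}{\mathcal D(2t)}\,\frac{dt}t=\int_1^2\log\frac{\mathcal D(st_0)}{\mathcal D(st_1)}\,\frac{ds}s\ge\log2\cdot\log\frac{\mathcal D(t_0)}{2\mathcal D(t_1)} .$$

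For the second claim take $d=2N$, $u_i=2^{-i}$ and $U_i^2=1/(4N)$. Then
$$\mathcal D(t)=\frac1{2N}\sum_{i=1}^{2N}\frac{1-e^{-u_it}}{u_it}.$$
On $[1,2^N]$ we have $1/4\le\mathcal D\le1$. For each $t$ in this window some $u_it$ lies in $[1/2,1]$, so $r(t)\ge c/N$. By (4.5), $\mu(\beta_t>cN^{-1/2})\ge1/4$ throughout a window of logarithmic length $N\log2$. Choose $N$ to be a small multiple of $\varepsilon^{-2}$. ∎

## 5. Brownian approximation under dissipation

We now allow $v_s\ne0$. In this section $Y^t$ and $\beta_t^\varsigma$ refer to the centered current $J_t^c=J_t-t\,\mathbb E^\mu[W]$.

**Theorem 5.1 (Thermodynamic bound).** In the diffusion setting, let $\varsigma_0^2=2\mathbb E^\mu[Q]$.

(i) For every $T>0$,
$$\int_0^T\|\beta_t^{\varsigma_0}\|^2\,\frac{dt}t\le C\big(1+\log(1+\Sigma T)\big).$$

(ii) Suppose also that $\|P_tf\|\le e^{-\lambda_{\rm gap}t}\|f\|$ for all centered $f$, with $\lambda_{\rm gap}>0$, as under the Poincaré inequality assumed in [1]. Let
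$$\varsigma_1^2=2\mathbb E^\mu[Q]+2\mathrm{Var}_\mu(W)/\lambda_{\rm gap},$$
which is the variance bound of [1, Proposition 5.1]. Then
$$\int_0^{1/\lambda_{\rm gap}}\|\beta_t^{\varsigma_0}\|^2\,\frac{dt}t+\int_{1/\lambda_{\rm gap}}^\infty\|\beta_t^{\varsigma_1}\|^2\,\frac{dt}t\le C\Big(1+\log\Big(1+\frac\Sigma{\lambda_{\rm gap}}\Big)\Big).$$

*Proof.* (i) Let $\mathbb P_S^x$ be the law of the diffusion with drift $D\nabla\log p_s$. This diffusion is reversible for $\mu$, and it does not explode because $\mu$ is finite [19, Chapter 11]. For it, $J$ is an equilibrium current with $\mathcal D\le\varsigma_0^2$. Let $\beta_{S,t}$ be the corresponding deviation in the unit $\varsigma_0$. Theorem 4.1(i), with $t_0\to0$, gives $\int_0^\infty\|\beta_{S,t}\|^2dt/t\le C$.

By Girsanov's theorem and localization, the relative entropy of $\mathbb P^x$ with respect to $\mathbb P^x_S$ on $[0,t]$ is at most
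$$\tfrac14\,\mathbb E^x\int_0^t(v_s\cdot D^{-1}v_s)(X_r)\,dr .$$
The $\mu$-average of this quantity is $\Sigma t/4$. By Pinsker's inequality, changing the law changes the deviation by at most $\sqrt{\Sigma t/2}$ in $L^2(\mu)$.

We also have $|\mathbb E^\mu[W]|^2\le\Sigma\,\mathbb E^\mu[Q]$. So, by Lemma 2.1(b), centering costs at most another $\sqrt{\Sigma t/2}$. Since the deviation never exceeds $2$,
$$\|\beta_t^{\varsigma_0}\|^2\le2\|\beta_{S,t}\|^2+4\min(\Sigma t,1).$$
Integration proves (i).

(ii) By (i), it remains to bound the second integral by $C$. Normalize so that $\varsigma_1=1$. Sample at step $h=1/\lambda_{\rm gap}$, with $P=P_h$ and $\xi_i=(J^c_{ih}-J^c_{(i-1)h})/\sqrt h$. By (2.1) and Doob's inequality, $\mathbb E\sup_{r\le h}|J_r^c|^2\le Ch$.

The operator $P$ contracts centered functions by the factor $e^{-1}$. So $I-P$ has a bounded inverse on them, and $\|\sup_mP^m|f|\,\|\le C\|f\|$ for all $f$. For centered $f$, the Poisson equation and Doob's inequality give
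$$\mathbb E\max_{m\le n}\Big|\sum_{i<m}f(X_{ih})\Big|^2\le Cn\|f\|^2. \tag{5.1}$$

Let $V(x)=\mathbb E^x\xi$ and $g=\xi+\nabla(I-P)^{-1}V$. Then $\mathbb E^xg=0$ and $\mathbb Eg^2\le C$. For $T=t/h\ge1$, let $z=g/\sqrt T$, let $z_i$ be its value at step $i$, and define $Z$ as in Lemma 4.1 with $n=\lceil T\rceil$. The difference $Y^t_s-Z_s$ consists of two boundary terms and one partial step. By Lemma 2.1(b) and the preceding bounds, $\rho(Y^t,Z)$ under $\mathbb P^x$ has $L^2(\mu)$-norm at most $C/\sqrt T$.

Put $a'(x)=\mathbb E^x[H(z);|z|\le1]$ and $w=T\int a'd\mu\le C$. We have $\|a'\|^2\le4\mathbb E\gamma(z)$ and $\mathbb ER_n\le2T\,\mathbb E\gamma(z)$. The part of $A_m$ that comes from $|z|>1$ is at most $8R_n$. Now apply Lemma 4.1, using (5.1) for $a'-\int a'd\mu$ and the inequality $\min(1,R_n)^2\le R_n$. This gives
$$\|\beta_t^{\varsigma_1}\|^2\le C\big(T^{-1}+T\,\mathbb E\gamma(g/\sqrt T)\big).$$
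Since $\int_0^\infty\gamma(g/\sqrt T)\,dT=2g^2$, the integral of the right side against $dT/T$ over $T\ge1$ is at most $C$. ∎

**Remark 5.1 (The logarithm is needed).** On $(\mathbb R/2\pi\mathbb Z)^2$ take $D=I$, $b=(v\cos x_2,0)$ with $v>0$, and $U=(1,0)$. Then $\Sigma=v^2/2$, $\lambda_{\rm gap}=1$ and $\varsigma_0^2=2$. With $m=v\sqrt t\cos x_2$, we have $\mathbb E^x|Y_1^t-m|\le\sqrt2\,(1+vt)$.

Suppose $|\cos x_2|\ge1/2$ and $10^6v^{-2}\le t\le10^{-6}$. Then $|m|\ge500$ and the error above is at most $|m|/100$. Let $L=\sqrt{2+\sigma^2}$. If $L\le10|m|$, compare imaginary parts at $k=1/|m|$. Otherwise compare real parts at $k=1/L$. In both cases we get $\beta_t^{\varsigma_0}(x)\ge c$.

So the left side in Theorem 5.1(ii) is at least $c\log\Sigma$ for large $\Sigma$. The obstruction in this example is a drift that depends on the starting point.

## 6. Application: Random diffusivity and error bars

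### 6.1. Brownian yet non-Gaussian diffusion

In many complex media the mean squared displacement is linear in time although the displacements are not Gaussian [20]. Such data are commonly modeled by a Brownian motion with a random diffusivity [21]. For equilibrium currents, this model is forced at most scales.

Under $\mathbb P^\mu$, let
$$\chi_t=\inf_S\rho\big(Y^t/\sqrt{\mathcal D(t)},\,SB\big),$$
where $S\ge0$ ranges over random variables that are independent of $B$ and satisfy $\mathbb ES^2\le5$.

**Corollary 6.1 (Random diffusivity).** Every equilibrium current satisfies, for $0<t_0<t_1<\infty$,
$$\int_{t_0}^{t_1}\chi_t^4\,\frac{dt}t\le C\Big(1+\log\frac{\mathcal D(t_0)}{\mathcal D(t_1)}\Big).$$

*Proof.* Fix $t$ and normalize so that $\mathcal D(t)=1$. For $\varepsilon>0$ let $\beta'=\beta_t+\varepsilon$. Choose a measurable $\sigma(x)$ for which the distance in Definition 2.2 is at most $\beta'(x)$. Where $\beta'>1/100$, reset $\sigma$ to $0$. Put $L=\sqrt{1+\sigma^2}$.

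If $\sigma(x)\ge1$, testing with $k=1/L$ at $s=1$ gives
$$1-\frac{\mathbb E^x(Y_1^t)^2}{2L^2}\le e^{-1/4}+0.08 .$$
Thus $L^2\le2+4\,\mathbb E^x(Y_1^t)^2$ in all cases, and $\int L^2d\mu\le6$. So we may take $S$ to be an independent copy of $\sigma(X_0)$.

By Lemma 2.1(a), under $\mathbb P^x$,
$$\rho(Y^t,\sigma B)\le\min(2,\,200L^3\beta')\le20L^{3/2}(\beta')^{1/2}.$$
Averaging over $x$ and using Hölder's inequality gives $\chi_t\le C\|\beta'\|^{1/2}$. Let $\varepsilon\to0$ and apply (4.3). ∎

### 6.2. Batch means from a single trajectory

Student's statistic does not depend on a positive random scale factor. This allows error bars to be computed from one trajectory without knowing its diffusivity.

Fix $m\ge2$ and $\alpha,\varepsilon\in(0,1)$. Let $\hat s_t^2$ be the sample variance of the $m$ batch averages $\frac mt(J_{it/m}-J_{(i-1)t/m})$. Let $q$ be the $(1-\alpha/2)$-quantile of Student's distribution with $m-1$ degrees of freedom.

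**Corollary 6.2 (Error bars).** For every equilibrium current,
$$\mathbb P^\mu\Big(\frac{|J_t|}t\ge\frac{q\,\hat s_t}{\sqrt m}+\varepsilon\sqrt{\frac{\mathcal D(t)}t}\Big)\le\alpha+\varepsilon$$
holds for all $t\in[t_0,t_1]$ outside a set of $dt/t$-measure at most $C_{m,\alpha,\varepsilon}\big(1+\log(\mathcal D(t_0)/\mathcal D(t_1))\big)$. The constant depends only on $m$, $\alpha$ and $\varepsilon$.

*Proof.* By Corollary 6.1, it suffices to show that the inequality holds whenever $\chi_t$ is below a threshold that depends only on $m,\alpha,\varepsilon$. Suppose not. Then it fails along a sequence of currents and times with $\chi_t\to0$.

The corresponding variables $S$ are tight. So, along a subsequence, the $m$ normalized increments converge in law to those of some $SB$ with $S$ independent of $B$. The event in question is a fixed closed subset of $\mathbb R^m$. Under the limit law it has probability at most $\alpha$ given $S>0$, and probability zero given $S=0$. This contradicts the portmanteau theorem. ∎

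## 7. Conclusion

### 7.1. Summary

Under detailed balance, the total squared deviation of a current from Brownian motion is bounded by a constant plus a multiple of the logarithmic loss of diffusivity. Slow hidden variables that leave the variance linear can therefore spoil the Brownian shape only at a bounded expected number of scales, however many of them there are. The constant is universal, but we have not evaluated it. The theorem counts the exceptional scales and does not locate them. By Remark 2.1, the variance curve cannot locate them either.

### 7.2. The role of dissipation

In [1, Section 7.2], a factor of the form $1+\Sigma/\lambda_{\rm gap}$ bounds how much driving can inflate the variance of a current. Theorem 5.1 shows that its logarithm bounds the number of additional time scales at which the current can fail to be Brownian.

### 7.3. Open questions

Our distance controls finite-dimensional distributions. It would be useful to know the optimal exponent in (4.4) for the uniform topology on paths and for Wasserstein distances. It is also natural to ask whether (4.3) has an analog for density-type functionals, whose variance per unit time increases, and whether a sector condition can replace reversibility.
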